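\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\expl}{expl}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\title{Bayesian Regret Independent of the Number of Information Sets,\\ and How Deeply Players Must Model Each Other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian game, each player acts on a private type and on beliefs about the other player. The known guarantees for counterfactual regret minimization (CFR), for its Bayesian variant and for first-order methods all deteriorate polynomially with the size of the game tree. We remove this dependence and determine what replaces it. First, we introduce \textbf{Tempered Bayesian-CFR}. In every two-player zero-sum game with $r$ stages and at most $A$ actions per move, its exploitability after $T$ tree traversals is at most $(c\log A)^r/T$, for an absolute constant $c$. The numbers of types, signals and information sets play no role. Second, we prove a matching lower bound. For fixed $r$ and $A\ge(r/\epsilon)^{16}$, an $\epsilon$-equilibrium requires beliefs of order $\Theta((\log A)^r/\epsilon)$ in the worst case, so no method of the CFR family converges faster. Finally, we deduce that refereed games with any constant number of rounds characterize PSPACE, which Feige and Kilian proved for one round.
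\end{abstract}

\section{Introduction}

Bayesian games~\cite{harsanyi} describe interactions in which the players are unsure of the rules and of each other's information. To act well, a player needs a model of the opponent, including the opponent's model of her, and so on. Practical agents cut this recursion at a small depth~\cite{albrecht,klss}. Two questions follow. How quickly can regret minimization find a Bayesian Nash equilibrium (BNE)? And how many levels of mutual modeling does such an equilibrium need?

Counterfactual Regret Minimization (CFR)~\cite{cfr} is the standard tool for the first question. Zhang, Imani and Lan~\cite{source} combine it with a first-order belief over types. They state an average regret bound of order $|\mathcal I|\sqrt A/\sqrt T$, where $|\mathcal I|$ counts information sets and $A$ bounds the number of actions. First-order methods improve $1/\sqrt T$ to $1/T$~\cite{hoda,kroer,komwu}, but retain a factor polynomial in the size of the tree. Against adversarial losses such a factor is unavoidable~\cite{fan}. For the second question, Gensbittel, P\k{e}ski and Renault~\cite{gpr} show that no fixed order of beliefs suffices for all one-stage zero-sum games. We know of no earlier tight bound on the order.

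In this paper, we show that the two questions have the same answer. For zero-sum games with a fixed number $r$ of stages and $A\ge(r/\epsilon)^{16}$, it is
\[
\Theta\big((\log A)^r/\epsilon\big).
\]
The upper bound holds for all $A$ and $\epsilon$, with arbitrary correlated types and private signals. It is attained by a single-loop algorithm that traverses the tree once per iteration. The lower bound applies to every strategy that depends on boundedly many levels of beliefs, regardless of computation. Each additional stage thus multiplies the necessary depth of reasoning by about $\log A$.

Our algorithm makes the temperature at an information set proportional to the probability that the opponent leads play there. Both players share one regularizer, so the first-order costs of changing the temperatures cancel. This idea comes from Sherman's area-convex regularizer for box-simplex games~\cite{sherman,jt}, which are particular two-stage games. We combine it with optimistic updates~\cite{rs,syrgkanis}. Entropy weighted by both players' reach probabilities appears, with opposite signs for the two players, in~\cite{perolat,liu}, and~\cite{liu} also lets step sizes depend on depth. Our contributions are a shared regularizer for any number of stages, an analysis that loses only one logarithm per stage, and the proof that this loss is necessary.

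\section{Background}

\subsection{Extensive-Form Bayesian Games}

A game $\Gamma$ has two players and a finite set $\Theta$ of states, with a common prior $\Pr$ of full support. A state $\theta$ specifies a private type $\tau_i(\theta)$ for each player and the \emph{rules} $G(\theta)$. Play lasts $r$ stages. In each stage both players receive private signals and then act simultaneously. A signal includes the set of legal actions, which has at most $A\ge2$ elements. The rules give the signals, and the final payoffs $u_1,u_2\in[0,1]$, as functions of the preceding actions. Later chance events, such as community cards, are part of $\theta$. A player who is waiting has a single legal action.

Let $H_j$ be the set of histories at the start of stage $j$. Each consists of $\theta$ and $j-1$ action pairs, and $H_{r+1}$ is the set of terminal histories. The information set $I_i(h)$ is determined by player $i$'s type, signals and own actions. A strategy $\sigma_i$ assigns a distribution $\sigma_i(I)$ on the legal actions $A(I)$ to each of her information sets. Equivalently, it assigns to each type a \emph{plan}, which maps own signals and actions to a distribution over actions. The reach probability factors as
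\[
\pi^\sigma(h)=\Pr(\theta)\,\pi^{\sigma_1}(h)\,\pi^{\sigma_2}(h),
\]
and $\pi^\sigma_{-i}(h)$ omits the factor of player $i$.

The game is \emph{zero-sum} if $u_1+u_2=1$. The exploitability of a profile is then
\[
\expl(\sigma)=\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)-\min_{\sigma_2'}u_1(\sigma_1,\sigma_2').
\]
A profile with $\expl(\sigma)\le\epsilon$ is an $\epsilon$-BNE, and an $\epsilon$-BNE has exploitability at most $2\epsilon$. Throughout, $\log$ has base two and $\ell=\log A\ge1$.

\subsection{Counterfactual Regret Minimization}

CFR produces profiles $\sigma^1,\sigma^2,\dots$ from the counterfactual values
\[
v^t(I,a)=\sum_{h\in I}\pi^{\sigma^t}_{-i}(h)\,\E_{\sigma^t}[u_i\mid h,\ i\text{ plays }a].
\]
The \textbf{cumulative Bayesian regret} of player $i$ is
\[
R_i^T=\max_{\sigma_i}\sum_{t=1}^T\big(u_i(\sigma_i,\sigma^t_{-i})-u_i(\sigma^t)\big),
\]
where payoffs are averaged over $\theta$. This is the cumulative form of the regret in~\cite{source} for a fixed distribution on $\Theta$. We do not study the estimation of that distribution.

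The average strategy $\bar\sigma_i^T$ privately draws $t$ uniformly from $\{1,\dots,T\}$ and follows $\sigma_i^t$. In a zero-sum game,
\begin{equation}\label{eq:folk}
\expl(\bar\sigma^T)=(R_1^T+R_2^T)/T.
\end{equation}

\section{Tempered Bayesian-CFR}

The factor $|\mathcal I|$ arises because each information set pays a fixed price for learning, although a single play visits only $r$ of a player's information sets. We instead charge each one in proportion to how often it is visited. Proofs and pseudo-code are in the appendix.

\subsection{Update Temperatures: Evidence from the other player}

For a distribution $p$ on $A(I)$, let
\[
K(p)=\sum_a p(a)\ln\big(|A(I)|\,p(a)\big)\in[0,\ell],\qquad
\psi(p)=K(p)+K(p)^2/\ell\in[0,2\ell].
\]
Set $\Lambda=10^7\ell$, $C_j=\Lambda^{r-j}$ and $\eta=1/2500$. The \textbf{shared regularizer} is
\begin{equation}\label{eq:phi}
\Phi(\sigma_1,\sigma_2)=\sum_{j=1}^rC_j\sum_{h\in H_j}\pi^\sigma(h)
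\Big[\psi\big(\sigma_1(I_1(h))\big)+\psi\big(\sigma_2(I_2(h))\big)\Big].
\end{equation}
Since $\Phi$ is an expectation over one play, $0\le\Phi\le8\ell\Lambda^{r-1}$ in every game.

The profile $\sigma^1$ is uniform. Given $\sigma^1,\dots,\sigma^t$, player $i$ works backward through her information sets. For $I$ at stage $j$, let
\[
w^t(I)=\sum_{h\in I}\pi_{-i}^{\sigma^t}(h).
\]
This is the normalizing constant of her Bayesian posterior at $I$. Let $\mathrm S(I,a)$ be the set of her next information sets after action $a$. She computes
\begin{align}
Q(I,a)&=\begin{cases}
\eta\big(v^t(I,a)+\sum_{s=1}^tv^s(I,a)\big)&j=r,\\
\sum_{I'\in \mathrm S(I,a)}V(I')&j<r,
\end{cases}\label{eq:Q}\\
\sigma_i^{t+1}(I)&=\argmax_p\big\{\langle p,Q(I,\cdot)\rangle-C_jw^t(I)\psi(p)\big\},\label{eq:update}\\
V(I)&=\max_p\big\{\langle p,Q(I,\cdot)\rangle-C_jw^t(I)\psi(p)\big\}
-C_j\sum_{h\in I}\pi_{-i}^{\sigma^t}(h)\,\psi\big(\sigma^t_{-i}(I_{-i}(h))\big).\label{eq:V}
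\end{align}
The solution of~\eqref{eq:update} is a softmax, $p(a)\propto\exp\big(Q(I,a)/(\lambda C_jw^t(I))\big)$, where $\lambda\in[1,3]$ solves $\lambda=1+2K(p)/\ell$. The right side is nonincreasing in $\lambda$, so bisection finds the unique root. By induction, all iterates are fully mixed and all $w^t(I)$ are positive.

Write $D_\psi(p,p')=\psi(p)-\psi(p')-\langle\nabla\psi(p'),p-p'\rangle$.

\begin{lemma}\label{lem:ftrl}
Let $W_i^{t+1}(\sigma_i)=\eta\big(u_i(\sigma_i,\sigma^t_{-i})+\sum_{s=1}^tu_i(\sigma_i,\sigma_{-i}^s)\big)-\Phi(\sigma_i,\sigma_{-i}^t)$. For every $\sigma_i$,
\[
W_i^{t+1}(\sigma_i^{t+1})-W_i^{t+1}(\sigma_i)
=\sum_{j=1}^rC_j\sum_{h\in H_j}\pi^{(\sigma_i,\sigma^t_{-i})}(h)\,
D_\psi\big(\sigma_i(I_i(h)),\sigma_i^{t+1}(I_i(h))\big).
\]
\end{lemma}

Lemma~\ref{lem:ftrl} shows that regret matching has been replaced by an optimistic regularized best response to past play. The regularizer moves with the opponent.

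\subsection{Bayesian Regret Minimization}

\begin{theorem}\label{the:main}
In every two-player game with $r$ stages and at most $A$ actions per move, if both players follow Tempered Bayesian-CFR, then for all $T\ge1$,
\[
R_1^T+R_2^T\le(10^7\log A)^r.
\]
If the game is zero-sum, then $\expl(\bar\sigma^T)\le(10^7\log A)^r/T$.
\end{theorem}

A moving regularizer normally costs an amount proportional to the distance it moves. Here the first-order parts of the two players' costs telescope, because both use the same $\Phi$. What remains at stage $j$ is of second order, and it vanishes unless play changes at an earlier stage. The larger weights of the earlier stages pay for it. The term $K^2/\ell$ in $\psi$ is what allows a ratio of order $\log A$, rather than $\log^2A$, between consecutive weights.

\section{Extend Tempered Bayesian-CFR to other problems}

\subsection{The Depth of Bayesian Beliefs}

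Following~\cite{mz}, let $B_0(\tau_i)$ be a constant. Let the belief $B_{k+1}(\tau_i)$ be the conditional law, given $\tau_i$, of
\[
\big(G(\theta),\,B_k(\tau_{-i}(\theta))\big).
\]
Thus $B_1$ is a belief about the rules, $B_2$ adds a belief about the opponent's $B_1$, and $B_{k+1}$ determines $B_k$. A strategy has \textbf{order $k$} if the plan of each type is a function of its $B_k$. This function may be tailored to the game.

\begin{corollary}\label{cor:depth}
Every zero-sum game has a profile of order $\lfloor(10^7\log A)^r/\epsilon\rfloor$ with exploitability at most $\epsilon$.
\end{corollary}

The reason is that one iteration raises the order by at most one. The next theorem shows that both the exponent $r$ and the factor $1/\epsilon$ are needed, in the same game.

\begin{theorem}\label{the:lower}
Let $r\ge1$, $0<\epsilon\le1/64$ and $A\ge(r/\epsilon)^{16}$. There is a zero-sum game with $r$ stages and at most $A$ actions per move in which every profile of order
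\[
k\le\frac1{64\,\epsilon}\left(\frac{\log A}{16\log(16r)}\right)^{r}
\]
has exploitability greater than $\epsilon$.
\end{theorem}

In this game, an iteration of CFR, of CFR+~\cite{cfrplus}, or of mirror descent with dilated entropy and preset step sizes also raises the order by at most a constant. The same holds for any method in which a type learns about other types only through conditional expectations. For fixed $r$, Theorem~\ref{the:main} is therefore optimal among all such methods, up to a constant factor, in the stated range.

The proof hides a long chain of claims in the belief hierarchy. A referee locates a false claim by a search with about $\log A$ branches per stage. We then join about $1/\epsilon$ such searches, with stakes chosen so that the penalty for lying does not decay geometrically along the chain.

Several ingredients have earlier sources. Blaming the first failed consistency test comes from~\cite{gpr}, locating a disagreement by search from~\cite{fk}, and hiding which neighbor one faces from~\cite{rubinstein}. Claims are hidden by recursive secret sharing, as in~\cite{mossel}, on a graph of high girth, as in distributed lower bounds~\cite{kmw}.

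\subsection{Refereed Games}

In a refereed game, a polynomial-time referee with private coins questions two competing provers. In each round it sends each prover a private question and receives a private answer. It decides a language if the value of the acceptance probability is at least $2/3$ on members and at most $1/3$ on other inputs.

Feige and Kilian~\cite{fk} proved that one round gives exactly PSPACE and that polynomially many rounds give exactly EXP. Gutoski and Wu~\cite{gw} extended the PSPACE bound to referees who finish with one prover before questioning the other. To our knowledge, the general case has been open even for two rounds.

\begin{corollary}\label{cor:rg}
For fixed $r$ and $\epsilon$, the value of an explicitly given zero-sum $r$-stage game of size $N$ can be approximated within $\epsilon$ in space $(\log N)^{O(1)}$. Consequently, for every fixed $r\ge1$, refereed games with $r$ rounds decide exactly the languages in $\mathrm{PSPACE}$.
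\end{corollary}

\section{Theoretical Evaluation}

\paragraph{Evaluation against baselines.}
Table~\ref{tab:sum} compares worst-case guarantees. There $\mathcal V$ is the larger of the players' sets of reduced pure strategies. When actions are observed, $\log|\mathcal V|$ can be at least $A^{r-1}\log A$, even with a single state. For fixed $r\ge2$, our dependence on $A$ is therefore exponentially smaller.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method&Iterations for exploitability $\epsilon$\\
\midrule
CFR~\cite{cfr}; bound stated for Bayesian-CFR~\cite{source}&$O(|\mathcal I|^2A/\epsilon^2)$\\
Optimistic multiplicative weights on the tree~\cite{komwu}&$O(\log|\mathcal V|/\epsilon)$\\
Tempered Bayesian-CFR&$O((\log A)^r/\epsilon)$\\
\midrule
Lower bound from Theorem~\ref{the:lower}&$\Omega((\log A)^r/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for zero-sum games with a fixed number $r$ of stages.}
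\label{tab:sum}
\end{table}

\paragraph{Scope.}
Our constants are chosen for ease of proof, and we make no claim about practical performance. Theorem~\ref{the:main} concerns self-play, since the update uses the opponent's reach probabilities and entropies. In general-sum games it bounds the sum of the regrets, which does not imply equilibrium. When $r$ grows, the bases of the upper and lower bounds differ by a factor of order $\log r$.

\section{Conclusion}

The number of information sets need not enter the convergence rate of Bayesian regret minimization in zero-sum games. With a fixed number $r$ of stages, $O((\log A)^r/\epsilon)$ iterations suffice. When $A\ge(r/\epsilon)^{16}$, this is also the number of levels at which players may have to model each other. The exact dependence on $A$ for smaller $\epsilon$, and the factor $\log r$, remain open.

\appendix

\section{Proof of Lemma~\ref{lem:ftrl}}

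Define $V^{\sigma_i}$ by the recursion~\eqref{eq:Q} and~\eqref{eq:V}, using $p=\sigma_i(I)$ in place of the maximum. By perfect recall, $W_i^{t+1}(\sigma_i)$ is the sum of $V^{\sigma_i}(I)$ over player $i$'s information sets at stage one.

The maximizer in~\eqref{eq:update} is interior, so using $p$ instead loses exactly $C_jw^t(I)D_\psi(p,\sigma_i^{t+1}(I))$. Hence
\[
V(I)-V^{\sigma_i}(I)=C_jw^t(I)D_\psi\big(\sigma_i(I),\sigma_i^{t+1}(I)\big)
+\sum_a\sigma_i(I)(a)\sum_{I'\in\mathrm S(I,a)}\big(V(I')-V^{\sigma_i}(I')\big).
\]
Unrolling this identity multiplies the first term by player $i$'s own probability of reaching $I$. Expanding $w^t(I)$ gives the claim.\qed

\section{Proof of Theorem~\ref{the:main}}

Write $z_t=(x_t,y_t)=(\sigma_1^t,\sigma_2^t)$ for $1\le t\le T+1$. For the analysis, set $z_t=z_1$ for $t<1$ and $z_t=z_{T+1}$ for $t>T+1$.

\subsection{A bounded metric}

Define the metric $\rho$ by
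\[
\rho(p,p')^2=\big\|\sqrt p-\sqrt{p'}\big\|_2^2+\big(K(p)-K(p')\big)^2/\ell.
\]
Direct expansion gives
\[
D_\psi(p,p')=\big(1+2K(p')/\ell\big)\mathrm{KL}(p\|p')+\big(K(p)-K(p')\big)^2/\ell.
\]
Since $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$ and $0\le K\le\ell$, we obtain
\begin{equation}\label{eq:rho}
\rho^2\le D_\psi,\qquad \rho^2\le3\ell,\qquad|\psi(p)-\psi(p')|\le3\sqrt\ell\,\rho(p,p').
\end{equation}

\subsection{Movement of the reach probabilities}

We compare profiles in which the players use slightly different times. Let
\[
\mathcal N=\{(a,b)\in\{-1,0,1,2\}^2:|a-b|\le2\}.
\]
This is a $4\times4$ grid without two opposite corners. Any two of its points are joined within $\mathcal N$ by at most six unit steps. On $\mathbb Z\times H_j$, define the functions
\[
\varphi_j^{a,b}(t,h)=\sqrt{\pi^{(x_{t+a},\,y_{t+b})}(h)},\qquad
\rho_j^i(t,h)=\rho\big(\sigma_i^{t+1}(I_i(h)),\sigma_i^t(I_i(h))\big).
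\]
The first is defined for $j\le r+1$ and the second for $j\le r$. Products are pointwise, and $\|\cdot\|$ is the Euclidean norm over $(t,h)$. Every function whose norm we take has finite support. Put
\begin{gather*}
m_j=\|\rho_j^1\varphi_j^{1,-1}\|^2+\|\rho_j^2\varphi_j^{-1,1}\|^2,\qquad
\mathcal E=\sum_{j=1}^rC_jm_j,\\
\delta_j=\max_{i,\ (a,b)\in\mathcal N}\|\rho_j^i\varphi_j^{a,b}\|,\qquad
d_j=\max_{(a,b),(a',b')\in\mathcal N}\|\varphi_j^{a,b}-\varphi_j^{a',b'}\|.
\end{gather*}

\begin{lemma}\label{lem:move}
We have $\sum_{j=1}^rC_j\delta_j^2\le4\mathcal E$, $\ \sum_{j=1}^rC_jd_j^2\le144\,\mathcal E/\Lambda$ and $d_{r+1}^2\le144\,\mathcal E$.
\end{lemma}

\begin{proof}
Let $S_j=\delta_1+\dots+\delta_j$ and $S_0=0$. Fix $b\in\{-1,0,1,2\}$. At $(t,h)$ with $h\in H_j$, let $p,p',q$ be the distributions played by $x_t,x_{t+1},y_{t+b}$. On the children of $h$,
\[
\varphi_{j+1}^{1,b}-\varphi_{j+1}^{0,b}
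=(\varphi_j^{1,b}-\varphi_j^{0,b})\,\sqrt{p'}\otimes\sqrt q
+\varphi_j^{0,b}\,(\sqrt{p'}-\sqrt p)\otimes\sqrt q.
\]
Square roots of distributions are unit vectors, and $(0,b)\in\mathcal N$. So $\|\varphi_j^{1,b}-\varphi_j^{0,b}\|$ grows by at most $\delta_j$ from stage $j$ to stage $j+1$. It vanishes at $j=1$, and is therefore at most $S_{j-1}$.

If $(a,b)$ and $(a+1,b)$ both lie in $\mathcal N$, then $b-a\in\{-1,0,1,2\}$. Shifting time by $a$ gives $\|\varphi_j^{a+1,b}-\varphi_j^{a,b}\|\le S_{j-1}$. Steps in the second coordinate are symmetric. Hence
\begin{equation}\label{eq:d}
d_j\le6S_{j-1}.
\end{equation}

The triangle inequality and~\eqref{eq:rho} give $\delta_j\le\sqrt{m_j}+\sqrt{3\ell}\,d_j$. It follows that $S_j\le\sqrt{m_j}+12\sqrt\ell\,S_{j-1}$. Since $12\sqrt{\ell/\Lambda}\le1/2$,
\[
\sqrt{C_j}\,S_j\le\sqrt{C_jm_j}+\tfrac12\sqrt{C_{j-1}}\,S_{j-1}.
\]
Taking Euclidean norms over $j$ yields $\sum_jC_jS_j^2\le4\mathcal E$. The three claims now follow from $\delta_j\le S_j$, from~\eqref{eq:d} with $C_j=C_{j-1}/\Lambda$, and from~\eqref{eq:d} with $C_r=1$.
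\end{proof}

\subsection{Second-order terms}

For $z=(x,y)$ and $z'=(x',y')$, define
\[
\square(z,z')=\Phi(x,y)-\Phi(x,y')-\Phi(x',y)+\Phi(x',y').
\]
Let $g_t(z)=u_1(x,y_t)+u_2(x_t,y)\in[0,2]$ for $t\ge1$, let $g_0=0$, and put
\[
e_t=(g_t-g_{t-1})(z_{t+1})-(g_t-g_{t-1})(z_t).
\]

\begin{lemma}\label{lem:errors}
$\displaystyle\eta\sum_{t=2}^T|e_t|+\sum_{t=1}^T\big(|\square(z_{t+1},z_t)|+|\square(z_{t+1},z_{t-1})|\big)\le\mathcal E$.
\end{lemma}

\begin{proof}
Fix $a,a',b,b'\in\{-1,0,1\}$ and abbreviate $x=x_{t+a}$, $x'=x_{t+a'}$, $y=y_{t+b}$, $y'=y_{t+b'}$. On $H_j$, factoring differences of squares gives
\[
\Pr(\theta)(\pi^x-\pi^{x'})(\pi^y-\pi^{y'})
=\big(\varphi_j^{a,b}-\varphi_j^{a',b}+\varphi_j^{a,b'}-\varphi_j^{a',b'}\big)
\big(\varphi_j^{a,b}-\varphi_j^{a,b'}+\varphi_j^{a',b}-\varphi_j^{a',b'}\big).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:rect}
\sum_t\sum_{h\in H_j}\Pr(\theta)\,|\pi^x-\pi^{x'}|\,|\pi^y-\pi^{y'}|\le4d_j^2.
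\end{equation}

For $t\ge2$, the term $e_t$ equals
\[
\sum_{h\in H_{r+1}}\Pr(\theta)\Big[u_1\,(\pi^{x_{t+1}}-\pi^{x_t})(\pi^{y_t}-\pi^{y_{t-1}})
+u_2\,(\pi^{x_t}-\pi^{x_{t-1}})(\pi^{y_{t+1}}-\pi^{y_t})\Big].
\]
Thus $\eta\sum_{t=2}^T|e_t|\le8\eta d_{r+1}^2\le1152\,\eta\,\mathcal E\le\mathcal E/2$.

Now take $a=b=1$ and $a'=b'\in\{0,-1\}$. Write $\psi_x=\psi(x(I_1(h)))$. Player 1's term at $h\in H_j$ contributes to $\square(z,z')$ the amount $C_j$ times
\[
\Pr(\theta)(\pi^x-\pi^{x'})(\pi^y-\pi^{y'})\,\psi_{x'}
+(\varphi_j^{a,b}-\varphi_j^{a,b'})(\varphi_j^{a,b}+\varphi_j^{a,b'})(\psi_x-\psi_{x'}).
\]
Sum absolute values over $t$ and $h$. By~\eqref{eq:rect}, the first part gives at most $8\ell d_j^2$. For the second part, \eqref{eq:rho} gives
\[
|\psi_x-\psi_{x'}|\le3\sqrt\ell\,\big(\rho_j^1(t,h)+\rho_j^1(t-1,h)\big).
\]
Both $\{-1,0,1\}^2$ and its shift $\{0,1,2\}^2$ lie in $\mathcal N$. So each of the four products of one of these $\rho$ terms with $\varphi_j^{a,b}$ or $\varphi_j^{a,b'}$ has norm at most $\delta_j$. By Cauchy--Schwarz, the second part gives at most $12\sqrt\ell\,d_j\delta_j$.

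Player 2 is symmetric, and there are two choices of $z'$. By Cauchy--Schwarz and Lemma~\ref{lem:move}, all the $\square$ terms together are at most
\[
\sum_{j=1}^rC_j\big(32\ell d_j^2+48\sqrt\ell\,d_j\delta_j\big)
\le\Big(4608\,\frac\ell\Lambda+1152\sqrt{\frac\ell\Lambda}\Big)\mathcal E\le\frac{\mathcal E}2.\qedhere
\]
\end{proof}

\subsection{Telescoping}

For $1\le t\le T+1$, let
\[
W_t(z)=\eta\Big(g_{t-1}(z)+\sum_{s=1}^{t-1}g_s(z)\Big)-\Phi(x,y_{t-1})-\Phi(x_{t-1},y).
\]
For $t\ge2$ this is $W_1^t(x)+W_2^t(y)$. The identity of Lemma~\ref{lem:ftrl} also applies to $t=1$, with $Q\equiv0$, because $z_0=z_1$ is uniform. Hence $z_t$ maximizes $W_t$, we have $W_1(z_1)=0$, and by~\eqref{eq:rho},
\begin{equation}\label{eq:gain}
\sum_{t=1}^T\big(W_t(z_t)-W_t(z_{t+1})\big)\ge\mathcal E.
\end{equation}

Using $\Phi(x,y')+\Phi(x',y)=\Phi(z)+\Phi(z')-\square(z,z')$, we get
\begin{align*}
W_{t+1}(z_{t+1})-W_t(z_{t+1})
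={}&\eta\big(g_t(z_t)+g_t(z_{t+1})-g_{t-1}(z_t)+e_t\big)\\
&+\Phi(z_{t-1})-\Phi(z_t)+\square(z_{t+1},z_t)-\square(z_{t+1},z_{t-1}).
\end{align*}
Sum this over $t=1,\dots,T$ and subtract~\eqref{eq:gain}. The terms $g_t(z_{t+1})-g_{t-1}(z_t)$ telescope to at most $2$. The $\Phi$ terms telescope to $-\Phi(z_T)\le0$, and $e_1\le2$. Lemma~\ref{lem:errors} absorbs the other error terms into $\mathcal E$. Therefore
\[
W_{T+1}(z_{T+1})\le\eta\sum_{t=1}^Tg_t(z_t)+4\eta.
\]
On the other hand, every profile $z$ satisfies
\[
W_{T+1}(z_{T+1})\ge W_{T+1}(z)\ge\eta\sum_{t=1}^Tg_t(z)-16\ell\Lambda^{r-1}.
\]
Combining the two bounds,
\[
R_1^T+R_2^T=\max_z\sum_{t=1}^T\big(g_t(z)-g_t(z_t)\big)\le40000\,\ell\Lambda^{r-1}+4\le\Lambda^r.
\]
The zero-sum statement follows from~\eqref{eq:folk}.\qed

\section{Proof of Corollary~\ref{cor:depth}}

The uniform profile $\sigma^1$ has order $0$. Suppose that $\sigma^1,\dots,\sigma^t$ have order $t-1$. At the information sets of a type $\tau_i$, divide $v^s,w^t,Q,V$ by $\Pr(\tau_i)$. This leaves the maximizers in~\eqref{eq:update} unchanged. Every input to the recursion becomes a conditional expectation, given $\tau_i$, of a function of the rules and the opponent's earlier plans. These inputs are determined by $B_t(\tau_i)$, so $\sigma^{t+1}$ has order $t$.

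The average is formed type by type, so $\bar\sigma^T$ has order $T-1$. Apply Theorem~\ref{the:main} with $T=\lfloor\Lambda^r/\epsilon\rfloor+1$.\qed

\section{Proof of Theorem~\ref{the:lower}}

Let $L=\lfloor1/(32\epsilon)\rfloor$, and let $m$ be the largest even integer not exceeding $\log A/(8\log(16r))$. The hypotheses give
\[
L\ge\max\Big\{2,\frac1{64\epsilon}\Big\},\qquad m\ge\max\Big\{2,\frac{\log A}{16\log(16r)}\Big\}.
\]
Put $M=m^r+1$ and $D=LM$. Since $D-2\ge Lm^r$, it suffices to treat profiles of order $k\le D-2$. We use payoffs in $[-1,1]$ and rescale at the end.

\subsection{Tests}

There are \emph{positions} $0,\dots,L+1$. Player 1 owns the odd positions and player 2 the even ones. \emph{Match} $i$ is played between positions $i-1$ and $i$. For $i\le L$, it contains the \emph{tests} $t=(i-1)M+1,\dots,iM$. Match $L+1$ contains only test $D+1$. The first test of a match is its \emph{opening test}.

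Index $t$ is \emph{held} by the position $p(t)$ of its match that has the parity of $t$, and $p(0)=0$. Since $M$ is odd, position $i$ holds the first and the last index of match $i$. For every test $t$, the two positions of its match are $p(t-1)$ and $p(t)$.

Let $q$ and $q'$ be the least powers of two exceeding $8r$ and $8rL$. Let $\F_t$ be the field of size $q'$ if $t\equiv0,1\pmod M$, and of size $q$ otherwise. Let $\F_t'$ be the field of size $q'$ if $t$ is an opening test, and of size $q$ otherwise. Fix additive surjections $\gamma_t:\F_{t-1}\to\F_t'$, taking the identity for opening tests.

A \emph{symbol} of index $t$ is a polynomial of degree at most one over $\F_t$. A \emph{challenge} for test $t$ is a pair $(\zeta,\alpha)$, where $\zeta\in\F_t\setminus\{0\}$ and $\alpha:\F_t\to\F_t'$ is an additive surjection. For a nonzero symbol $d$ and a uniform challenge,
\begin{equation}\label{eq:sound}
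\Pr[\alpha(d(\zeta))=0]\le
\begin{cases}
1/(q'-1)\le1/(8L)&\text{for an opening test},\\
1/(q-1)+1/q\le1/(4r)&\text{otherwise}.
\end{cases}
\end{equation}

Let $\mathcal S_i$ be the set of vectors consisting of one challenge for each test of match $i$. Free groups are residually finite. So the free group on the disjoint union of the $\mathcal S_i$ has a finite quotient $\mathcal G$ in which no nonempty reduced word of length at most $2D$ is trivial. Form a graph with layers $V_i=\{i\}\times\mathcal G$, joining $(i-1,g)$ to $(i,gs)$ by an edge labeled $s\in\mathcal S_i$. Its girth exceeds $2D$. In each adjacent match, every vertex has exactly one edge with each label.

A \emph{labeling} $f$ assigns a symbol $f_t^v$ to each $1\le t\le D$ and $v\in V_{p(t)}$. Symbols of index $0$ and $D+1$ are always zero. Let $e$ be an edge in the match of test $t$, with ends $v\in V_{p(t)}$ and $w\in V_{p(t-1)}$, and with challenge $(\zeta,\alpha)$ for that test. For $\beta\in\{0,1\}$, define
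\[
\mathcal T_t^e(f)=\alpha\big(f_t^v(\zeta)\big)+\gamma_t\big(f_{t-1}^w(0)\big),\qquad
c_t^e(\beta,f)=\mathcal T_t^e(f)+\beta\,\mathbf 1_{t=D+1}.
\]
We call the $c_t^e$ \emph{offsets}. The map $\mathcal T_t^e$ is additive in $f$.

\subsection{The games $\Gamma_{\beta,f}$}

Nature draws a uniform match and a uniform edge $e$ of that match. The players' types are the ends of $e$, and their first signals are their positions. Their actions are reports of symbols. Test $t$ \emph{passes} if $\mathcal T_t^e$, evaluated on the reports of indices $t-1$ and $t$, equals $c_t^e(\beta,f)$. Indices $0$ and $D+1$ are not reported and count as zero.

In each stage some tests are \emph{listed}. Each player reports the symbols of her position that these tests need, except those she has already reported. The listed tests of the actual match are evaluated in increasing order, stopping at the first failure. Let
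\[
\kappa_i=\frac12-\frac{i-1}{4L}\in\Big[\frac14,\frac12\Big]\qquad(1\le i\le L+1).
\]
\begin{itemize}
\item In stage one, a match $i\le L$ with opening test $o$ lists $o+n\,m^{r-1}$ for $0\le n\le m$. Match $L+1$ lists its only test. A player does not yet know the match, so she reports for all matches adjacent to her position. If the opening test fails, position $i$ pays $\kappa_i$ to the opponent. If no test fails, nobody pays. In these two cases the later stages are idle. Otherwise a \emph{search} begins, with $\mathit{lo}$ the last passed test and $\mathit{hi}$ the failed test.
\item In stage $j\ge2$ of a search, both players are told $(\mathit{lo},\mathit{hi})$. The listed tests are $\mathit{lo}+n\,m^{r-j}$ for $0<n<m$. The last passed test, if any, replaces $\mathit{lo}$. The failed test, if any, replaces $\mathit{hi}$.
\end{itemize}
After stage $j$ of a search, $\mathit{hi}-\mathit{lo}=m^{r-j}$. After stage $r$, the holder of index $\mathit{hi}$ pays $1$. No test is evaluated twice.

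An action contains at most two symbols of an index congruent to $0$ or $1$ modulo $M$, and at most $2m$ others. Since $q'\le r/\epsilon$ and $q\le16r$, the number of actions is at most $(q')^4q^{4m}\le A$.

\begin{lemma}\label{lem:value}
The value of $\Gamma_{0,f}$ is $0$. The value of $\Gamma_{1,f}$ to the owner of position $L$ is at least $1/(4(L+1))$.
\end{lemma}

\begin{proof}
Let one player report according to $f$. If $\beta=1$, let this be the owner of position $L$. Fix a type of the other player, the \emph{deviator}, at a position $i$, and fix a pure plan for it. Given the match, the challenges are independent and uniform. By additivity, the outcome of a test $t\le D$ depends only on its challenge and on the errors in the deviator's reports.

A \emph{false pass} occurs when a non-opening test $t$ is evaluated and passes although the report of index $t$ is false. In any stage, a false pass requires that the first evaluated non-opening test with such a false report passes. Its challenge has not been used before. By~\eqref{eq:sound} and a union bound over the stages, the probability of a false pass is at most $1/4$.

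Consider a match other than $L+1$ in which the opening test passes surely and the report of its index is true. Suppose that no false pass occurs and a search takes place. At the end, the report of index $\mathit{lo}$ is true and test $\mathit{lo}+1$ has failed. So the report of index $\mathit{hi}=\mathit{lo}+1$ is false, and the deviator pays $1$. There are two cases.
\begin{enumerate}
\item[(a)] Some test $t$ listed in stage one has a false report of index $t$. Then a search begins unless there is a false pass. The deviator's expected payoff is at most $-3/4+1/4=-1/2$.
\item[(b)] There is no such test. Then the outcomes in stage one do not depend on the challenges. Either no search begins and the payoff is $0$, or a search begins surely and the expected payoff is at most $-1/2$.
\end{enumerate}

For $1\le i\le L$, let $\chi=1$ if the report of index $iM$ is false, and $\chi=0$ otherwise. For $i=0$, let $\chi=0$. This report is made in stage one, so $\chi$ is the same in both adjacent matches.

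\emph{In match $i$, for $1\le i\le L$, the deviator's expected payoff is at most $-\kappa_{i+1}\chi$.} If she misreports the opening index, then~\eqref{eq:sound} bounds her payoff by $-\kappa_i+2/(8L)=-\kappa_{i+1}$. Otherwise (a) or (b) applies. Test $iM$ is listed in stage one, so (a) applies when $\chi=1$.

\emph{In match $i+1$, for $0\le i\le L$, her expected payoff is at most $\kappa_{i+1}\chi$.} The opening index belongs to the truthful player, and $i=L$ implies $\beta=0$. So the opening test fails exactly when the constant term at index $iM$ is misreported. In that case $\chi=1$ and she receives $\kappa_{i+1}$. Otherwise her payoff is at most $0$, by (a) and (b) if $i<L$, and trivially if $i=L$.

A type at a position $1\le i\le L$ is equally likely to be in either match. Hence every type at a position $i\le L$ has expected payoff at most $0$. A type at position $L+1$ has payoff $-\beta\kappa_{L+1}=-\beta/4$, and match $L+1$ has probability $1/(L+1)$. Both claims follow.
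\end{proof}

\subsection{Local indistinguishability}

\begin{lemma}\label{lem:local}
Let $f$ be uniform. The joint law of the offsets on any ball of radius $D-1$ is the same for $\beta=0$ and $\beta=1$.
\end{lemma}

\begin{proof}
The ball is a tree, which we root at its center. It suffices to find a labeling $h$ such that, on all edges of the ball,
\begin{equation}\label{eq:shift}
\mathcal T_t^e(h)=\mathbf 1_{t=D+1}.
\end{equation}
Indeed, $(0,f+h)$ and $(1,f)$ then have the same offsets on the ball, and $f+h$ is uniform.

We construct the constant terms $s_t^v=h_t^v(0)$ for $t=D,D-1,\dots,0$, maintaining the property
\[
s_t^v=0\quad\text{whenever }\operatorname{depth}(v)<D-t.
\]
Start with $s_D^v=1$ for all $v$. The property is vacuous, and~\eqref{eq:shift} holds for test $D+1$.

Given $s_t$ with $1\le t\le D$, visit the vertices of the ball in $V_{p(t)}\cup V_{p(t-1)}$ in order of increasing depth.
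\begin{itemize}
\item For $v\in V_{p(t)}$ of depth less than $D-t$, set $h_t^v=0$.
\item For any other $v\in V_{p(t)}$, give $h_t^v$ the constant term $s_t^v$. If the parent of $v$ is in $V_{p(t-1)}$, choose the slope so that~\eqref{eq:shift} holds for test $t$ on the parent edge. This is possible because $\zeta\ne0$ and $\alpha$ is onto. Otherwise choose any slope.
\item For $w\in V_{p(t-1)}$ with parent $v\in V_{p(t)}$, choose $s_{t-1}^w$ so that~\eqref{eq:shift} holds for test $t$ on the parent edge. This is possible because $\gamma_t$ is onto. Take $s_{t-1}^w=0$ if $h_t^v=0$, and also if $w$ has no such parent.
\end{itemize}
If $w$ has depth at most $D-t$, then $s_{t-1}^w=0$, so the property is maintained. This also shows that~\eqref{eq:shift} holds for test $t$ on the parent edges of the first case, where both of its terms vanish. All edges carrying test $t$ are thus covered.

Every vertex of the ball has depth less than $D$. So the construction ends with $s_0\equiv0$, as a labeling requires. Extend $h$ by zero outside the ball.
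\end{proof}

\subsection{The hard game}

In the game $\Gamma$, nature draws $(\beta,f)$ uniformly and then starts $\Gamma_{\beta,f}$. The types are the triples $(\beta,f,v)$. The rules of a state depend only on its edge and on that edge's offsets. By induction on $k$, the belief $B_k(\beta,f,v)$ is a function of $v$ and of the offsets on the ball of radius $k$ around $v$. This function is the same for all $(\beta,f)$.

Let $\sigma$ have order $k\le D-2$. Its expected payoff on a fixed edge is a function of the offsets on the ball of radius $k+1$ around one end of that edge. By Lemma~\ref{lem:local}, player 1's payoff averaged over $f$ is the same number $\bar u$ for both values of $\beta$.

Rescale payoffs to $[0,1]$, and let $\bar v_\beta$ be the average over $f$ of the value of $\Gamma_{\beta,f}$. Lemma~\ref{lem:value} gives $|\bar v_0-\bar v_1|\ge1/(8(L+1))$. A best response may depend on $(\beta,f)$, so exploitability in $\Gamma$ is the average of the exploitabilities in the games $\Gamma_{\beta,f}$. Each of these is at least the distance between the payoff and the value. Therefore
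\[
\expl(\sigma)\ge\frac{|\bar u-\bar v_0|+|\bar u-\bar v_1|}2\ge\frac1{16(L+1)}>\epsilon.
\]
This proves Theorem~\ref{the:lower}.\qed

The prior probability of a type in $\Gamma$ depends only on its position, which is its first signal. Updates that use unnormalized counterfactual values therefore raise the order no faster than updates that use conditional expectations.

\section{Proof of Corollary~\ref{cor:rg}}

We first check that the analysis tolerates rounding. Let $x^*$ be a player's exact update computed from the stored earlier iterates. Suppose that the stored update $\tilde x$ is fully mixed and is within $\xi$ of the maximum in~\eqref{eq:update} at every $I$. Then
\[
C_jw^t(I)\,\rho\big(\tilde x(I),x^*(I)\big)^2\le\xi,
\]
and by Lemma~\ref{lem:ftrl}, $\tilde x$ is within $N\xi$ of maximizing $W_i^{t+1}$. For every $p$, the triangle inequality and~\eqref{eq:rho} give
\[
\rho(p,x^*(I))^2\ge\rho(p,\tilde x(I))^2-2\sqrt{3\ell}\,\rho(\tilde x(I),x^*(I)).
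\]
Since $w^t(I)\le1$, inequality~\eqref{eq:gain} holds for the stored iterates up to an additive error $2TN(\xi+2\sqrt{3\ell C_1\xi})$. The last iterate maximizes $W_{T+1}$ up to $2N\xi$. The rest of the proof of Theorem~\ref{the:main} does not use optimality. For fixed $r$ and $\epsilon$, it therefore suffices to take $T=O((\log N)^r)$ and $\xi=N^{-O(1)}$.

This accuracy is achieved with numbers of $O(\log N)$ bits. Errors in $V$ add up along the backward recursion, so they grow by only a polynomial factor. In~\eqref{eq:update}, we may raise $w^t(I)$ to a sufficiently small inverse polynomial whenever it is smaller, because $\psi$ is bounded. The softmax is then Lipschitz in $(Q,w^t(I),\lambda)$ with a polynomial constant. The function $\lambda-1-2K(p)/\ell$ has slope at least one in $\lambda$, so $O(\log N)$ bisection steps suffice. Finally, round the probabilities to positive multiples of an inverse polynomial.

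The computation consists of $O(rT)$ successive tables. Each entry is computable in polylogarithmic space from the input and the earlier tables. Recomputing entries when they are needed uses polylogarithmic space in total. The output $T^{-2}\sum_{s,t\le T}u_1(\sigma_1^s,\sigma_2^t)$ is within $\expl(\bar\sigma^T)$ of the value.

A refereed game with $r$ rounds is an $r$-stage game in which $\theta$ is the referee's random string, signals are questions and actions are answers. Its size is exponential in a polynomial of the input length, and each bit of its description is computable in polynomial space. Taking $\epsilon=1/10$ puts its language in PSPACE. The converse is the one-round theorem of~\cite{fk}.\qed

\section{Pseudo-code}

\begin{algorithm}[H]
\caption{Tempered Bayesian-CFR}
\begin{algorithmic}
\STATE Let $\sigma^1$ be uniform at every information set.
\FOR{$t=1$ \textbf{to} $T$}
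\STATE Compute the reach probabilities of $\sigma^t$ and the weights $w^t(I)$.
\STATE Compute the last-stage values $v^t(I,a)$ and add them to their running sums.
\FOR{$j=r$ \textbf{down to} $1$}
\FOR{each player $i$ and each of her information sets $I$ at stage $j$}
\STATE Compute $Q(I,\cdot)$, $\sigma_i^{t+1}(I)$ and $V(I)$ by~\eqref{eq:Q}--\eqref{eq:V}.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{return} the average profile $\bar\sigma^T$.
\end{algorithmic}
\end{algorithm}

\end{document}
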